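# Sharp Noise Tolerance of Graph Embedding on a Latent Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much link noise the feature vectors of $\beta$-graph embedding can tolerate. The setting is the large-sample limit with unit-norm features, a known bandwidth $h$, latent positions uniform on $S^d$ ($d\ge4$), a sufficiently rich model, and global minimization. When the feature dimension is $d+1$, the tolerable ratio of noise to correct weight has order $h$ for every fixed $\beta>0$, and no method does better. When the dimension is at least $3(d+1)(d+2)$, the order falls to $h^4$, even if all noise joins distant nodes. No fixed moment score with a bounded, continuous, positive weight improves on this. The corresponding orders for the likelihood are $h^2$ and $h^6$. In the larger dimension, a weighted $\ell_1$ criterion tolerates order $h$ for noise between distant nodes and $h^2$ for arbitrary noise. Both orders are optimal among Fisher-consistent methods.

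## 1 INTRODUCTION

Graph embedding (GE) converts the nodes of a graph into feature vectors whose inner products describe the link weights. Likelihood-based GE (Okuno et al., 2018) can be misled by spurious links. Okuno and Shimodaira (2019) therefore proposed $\beta$-GE, which applies the density-power score (Basu et al., 1998) to the expected weights. Adapting an argument of Fujisawa and Eguchi (2008), they showed that additive noise changes this score by nearly a constant, on the set of parameters whose expected weights hardly overlap the noise.

This guarantee leaves two gaps. First, that set depends on the unknown noise, whereas the estimator minimizes over all parameters. Second, the output of GE is the feature vectors, and very different feature vectors can produce almost the same sparse graph.

We close both gaps for a latent sphere on which links join nodes at distance about $h$. Table 1 gives the answer. An entry $h^k$ means that the error of the features tends to zero as $h\to0$ whenever the relative amount of noise is $o(h^k)$, while some noise of amount $O(h^k)$ causes a constant error. *Remote* noise joins only nodes at angle at least $\pi/2$, so its overlap with the correct weights is exponentially small.

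**Table 1:** Noise tolerance in the setting of Section 2. Here $K$ is the feature dimension and $K_0=3(d+1)(d+2)$. The model is assumed to contain the maps constructed in Theorems 3.2–3.4.

| | $K=d+1$, remote or arbitrary noise | $K\ge K_0$, remote noise | $K\ge K_0$, arbitrary noise |
|---|---|---|---|
| Likelihood | $h^2$ | $h^6$ | $h^6$ |
| $\beta$-GE, fixed $\beta>0$ | $h$ | $h^4$ | $h^4$ |
| Best Fisher-consistent method | $h$ | $h$ | $h^2$ |

The exponents have a geometric origin. Tearing the sphere changes a fraction $h$ of the links. Spare dimensions also allow the sphere to bend, which changes the weights by a relative amount $h^2$. A smooth score charges only the square of this amount. Hence noise of amount $h^4$ can make it profitable to bend the sphere until distant regions touch.

The closest geometric result is due to Javanmard and Montanari (2013). They analyzed a semidefinite program for localization from squared distances measured within range $r$, with uniformly bounded errors. Up to a factor depending on the average degree, the critical error is $r^4$, a relative error of $r^2$. We borrow from them the error measure and the idea of bending into an extra dimension, and our threshold $h^2$ for Fisher-consistent methods is the analogue of their scale. They leave grossly incorrect measurements open. Here the noise is constrained only in total mass, and the failure of a score must be proved against all nearly correct embeddings, including torn ones.

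Zimmermann et al. (2021) proved noise-free identifiability for contrastive learning in the same spherical model. Bangachev and Bresler (2024) asked for embedding algorithms for corrupted geometric graphs, and Taing and Levin (2026) studied spectral embedding with a misspecified dimension. We know of no earlier sharp noise threshold for the feature vectors of $\beta$-GE.

This paper establishes the following results in the setting of Section 2.

1. We bound the feature error of $\beta$-GE and likelihood-based GE without restricting the parameter set (Section 3.1).
2. For $K\ge K_0$, we construct remote noise of amount $O(h^4)$ that defeats any given moment score. We also show that the thresholds for the likelihood are sharp (Section 3.2).
3. We prove limits for all Fisher-consistent methods. Under arbitrary noise, one spare dimension already lowers their tolerance to $O(h^2\log(1/h))$ (Section 3.3).
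4. We give one criterion that attains both optimal orders for $K\ge K_0$ (Section 3.4).

## 2 GRAPH EMBEDDING ON A LATENT SPHERE

Data vectors $x_1,\dots,x_n$ are drawn independently from a distribution $Q$ on a compact set $\mathcal X\subset\mathbb R^p$. Given them, the link weights $w_{ij}\ge0$ are independent, with mean $g(x_i,x_j)$ and bounded second moment. The symbol $E$ denotes expectation over independent $x,x'\sim Q$, and a prime denotes evaluation at $x'$.

A *feature map* is a measurable map $F:\mathcal X\to S^{K-1}$. Its expected weight is
$$\mu_F(x,x'):=\exp\frac{\langle F,F'\rangle-1}{h^2}=\exp\Big(-\frac{|F-F'|^2}{2h^2}\Big).$$
This is the model $\log\mu=\langle f,f'\rangle-\gamma$ of Okuno and Shimodaira (2019), restricted to $f=F/h$ and $\gamma=h^{-2}$ with $h$ known.

Fix $d\ge4$ and $K\ge d+1$. A feature map is *round* if it equals $Uy(x)$, where $U:\mathbb R^{d+1}\to\mathbb R^K$ is a linear isometry and $y(x)$ is uniform on $S^d$. The true map $F_*=Uy$ is assumed to be round. We write
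$$t:=\langle y,y'\rangle,\qquad \mu_*:=\mu_{F_*},\qquad \rho:=E\mu_*\asymp h^d,\qquad \operatorname{err}(F):=E\,|\langle F,F'\rangle-t|.$$

The observed mean is $g=\mu_*+\eta$, where the noise $\eta\ge0$ is symmetric. For a fixed $\beta_0>0$, its relative amount and overlap are
$$\alpha:=E\eta/\rho,\qquad \varepsilon:=E(\eta\mu_*^{\beta_0})/\rho\le\alpha .$$
The noise is *remote* if it vanishes on $\{t>0\}$. In that case $\varepsilon\le\alpha e^{-\beta_0/h^2}$.

For a bounded continuous weight $\omega:(0,1]\to(0,\infty)$, define the *moment score*
$$L_\omega(F):=E\int_1^{\mu_F}(z-g)\,\omega(z)\frac{dz}{z}.$$
It is affine in $g$, so it can be estimated without specifying the distribution of $w_{ij}$. For $\omega(z)=z^\beta$ we write $L_\beta$. Up to an additive constant, $L_\beta$ is the moment $\beta$-score for $\beta>0$, and $L_0$ is the expected negative Poisson log-likelihood.

A *model* is a set of feature maps containing $F_*$. A method is *Fisher consistent* if, for every $F$ in the model, it returns the inner products of $F$ when $g=\mu_F$. Tolerance refers to the worst case over the noise and over the round truths in the model.

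Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$, $\beta_0$ and the score. Throughout, $h$ is sufficiently small in terms of these.

## 3 NOISE TOLERANCE OF GRAPH EMBEDDING

Section 3.1 gives guarantees for the existing scores, and Section 3.2 shows that their thresholds are sharp. Sections 3.3 and 3.4 determine what other methods can achieve. Section 3.5 connects these population statements with estimators computed from data.

We use the following notation:
$$\Delta:=\log\frac{\mu_F}{\mu_*}=\frac{\langle F,F'\rangle-t}{h^2},\qquad \phi_\beta(\Delta):=\int_0^\Delta e^{\beta z}(e^z-1)\,dz,\qquad D_\beta(F):=E\big(\mu_*^{1+\beta}\phi_\beta(\Delta)\big).$$
Let $\theta:=\arccos t$, and let $E_s$ denote conditional expectation given $\theta=s$. The average over nearby pairs is $\bar E:=(3h)^{-1}\int_h^{4h}E_s\,ds$, with corresponding probability $\bar P$.

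### 3.1 Guarantees for the Likelihood and the $\beta$-Score

**Theorem 3.1.** Let $\beta\ge0$, and let the noise be arbitrary. Every feature map with $L_\beta(F)\le L_\beta(F_*)$ satisfies
$$\operatorname{err}(F)\lesssim\rho+\begin{cases}(\alpha/h)^{1/2}&(\beta>0,\ K=d+1),\\ (\alpha/h^4)^{1/4}&(\beta>0,\ \text{any }K),\\ (\alpha/h^2)^{1/2}&(\beta=0,\ K=d+1),\\ (\alpha/h^6)^{1/4}&(\beta=0,\ \text{any }K).\end{cases}$$

**Proof:** By the definition of the score,
$$L_\beta(F)-L_\beta(F_*)=D_\beta(F)-E\Big(\eta\int_{\mu_*}^{\mu_F}z^{\beta-1}dz\Big).\tag{1}$$
Put $\delta:=D_\beta(F)/\rho$. Both $\mu_*$ and $\mu_F$ lie in $[e^{-2/h^2},1]$. Thus $\delta\le\alpha/\beta$ for $\beta>0$, and $\delta\le2\alpha/h^2$ for $\beta=0$.

By (3) in the Supplement, $\bar E\phi_\beta(\Delta)\lesssim\delta$. Since $\phi_\beta(\Delta)\gtrsim\min(\Delta^2,1)$, Jensen's inequality gives $\bar E\min(|\Delta|^{1/2},1)\lesssim\delta^{1/4}$. Lemma A.2 now yields the two bounds for arbitrary $K$.

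Let $K=d+1$ and $\Delta_-:=\max(-\Delta,0)$. For $\beta>0$,
$$\bar E\min(\Delta_-,h^{-1})\le\bar E\min(|\Delta|,1)+h^{-1}\bar P(\Delta<-1)\lesssim\sqrt\delta+\delta/h.$$
For $\beta=0$, the inequality $\phi_0(\Delta)\gtrsim\min(\Delta^2,|\Delta|)$ gives $\bar E\Delta_-\lesssim\sqrt\delta+\delta$. The remaining bounds follow from Lemma A.3 and $\operatorname{err}(F)\le2$. ∎

### 3.2 Failure of Moment Scores

We say that a score $L$ *fails* under a given noise if there is a feature map $F_1$ such that
$$L(F)\ge L(F_1)+h^4\rho\qquad\text{for every feature map }F\text{ with }\operatorname{err}(F)\le c_0 .$$
Here $c_0>0$ is a small constant depending only on $d$. In any model containing $F_1$, all global minimizers then have error greater than $c_0$.

**Theorem 3.2.** Let $K\ge K_0$. For every bounded continuous $\omega:(0,1]\to(0,\infty)$, there is remote noise with $g\le1$ and $\alpha\lesssim h^4$ under which $L_\omega$ fails. The map $F_1$ can be taken to be a polynomial of degree at most three in $y$.

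The proof is in Supplement A.4. The map $F_1$ bends the sphere so that antipodal points meet along a great subsphere of codimension four. The noise consists of the links that $F_1$ predicts there, concentrated in a tube of radius $Mh$ for a large constant $M$.

Bending costs $O(h^4\rho)$, uniformly in $M$. A nearly correct embedding must either ignore the noise, at a cost of order at least $M^4h^4\rho$, or pull the tube away from its surroundings, at a cost of order at least $M^3h^4\rho$. For large $M$, bending is cheaper than both.

Theorem 3.2 is compatible with Theorem 3.1 of Okuno and Shimodaira (2019), because $\mu_{F_1}$ overlaps the noise. It shows that their restriction of the parameter set is essential for recovering features, even when $\alpha\to0$ and $\varepsilon$ is exponentially small.

**Theorem 3.3.** The score $L_0$ fails under some remote noise with $g\le1$ and

- $\alpha\lesssim h^2$, if $K=d+1$;
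- $\alpha\lesssim h^6$, if $K\ge K_0$.

In both cases $F_1$ is smooth in $y$.

The proof is in Supplement A.5. Thus replacing the likelihood by a $\beta$-score gains exactly a factor of order $h^{-1}$ when $K=d+1$, and $h^{-2}$ when $K\ge K_0$.

### 3.3 Limits for Other Methods

**Theorem 3.4.** In each case below, there is a feature map $F_1$ with $\operatorname{err}(F_1)\gtrsim1$ and the stated property.

(a) For $K\ge d+1$: $F_1$ is round, and $g=\max(\mu_*,\mu_{F_1})$ arises from either truth, $F_*$ or $F_1$, by remote noise with $\alpha\lesssim h$.

(b) For $K\ge K_0$: $\mu_{F_1}\ge\mu_*$ and $E(\mu_{F_1}-\mu_*)\lesssim h^2\rho$.

(c) For $K\ge d+2$: $\mu_{F_1}\ge\mu_*$ and $E(\mu_{F_1}-\mu_*)\lesssim h^2\log(1/h)\,\rho$.

The proof is in Supplement A.6. Suppose that the model contains $F_1$.

Part (a) is an elementary cut argument, included as a benchmark. Bernoulli weights with mean $g$ have the same law under both truths, so every method has constant error at one of them. Together with Theorem 3.1, this shows that $\beta$-GE has the optimal order of tolerance for $K=d+1$.

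In (b) and (c), $g=\mu_{F_1}$ is a noisy version of $\mu_*$ and is also noise-free for $F_1$. A Fisher-consistent method must therefore return the inner products of $F_1$.

### 3.4 A Criterion Attaining the Limits

In the spirit of minimum-distance estimation (Donoho and Liu, 1988), define
$$J(F):=E\big(|g-\mu_F|\,(h+\mu_F^{\beta_0})\big).$$
Minimizing $J$ is Fisher consistent and requires no knowledge of $\alpha$ or $\varepsilon$.

**Theorem 3.5.** For every $K\ge d+1$ and every noise, $J(F)\le J(F_*)$ implies
$$\operatorname{err}(F)\lesssim\rho+\Big(\frac{\alpha}{h}+\frac{\varepsilon}{h^2}\Big)^{1/2}.$$

**Proof:** Put $\delta:=h\alpha+\varepsilon$, so that $J(F_*)=\delta\rho$. Consider a pair with $h\le\theta\le4h$, for which $\mu_*\ge e^{-8}$. If $\Delta\ge-1$, then $\mu_F\ge e^{-9}$, and
$$|\Delta|\lesssim|\mu_F-\mu_*|\le|g-\mu_F|+\eta\lesssim|g-\mu_F|\,\mu_F^{\beta_0}+\eta\mu_*^{\beta_0}.$$
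If $\Delta<-1$, then $g-\mu_F\ge\mu_*-\mu_F\gtrsim1$, so the integrand of $J(F)$ is $\gtrsim h$. By (3),
$$\bar E(|\Delta|;\,\Delta\ge-1)\lesssim\delta,\qquad\bar P(\Delta<-1)\lesssim\delta/h .$$
Lemma A.2 gives $\operatorname{err}(F)\lesssim\rho+\sqrt\delta/h+\delta/h^2$. The claim follows because $\operatorname{err}(F)\le2$. ∎

For remote noise, $\alpha=o(h)$ suffices. For arbitrary noise, $\varepsilon\le\alpha$, so $\alpha=o(h^2)$ suffices. This completes Table 1.

### 3.5 Relation to Empirical Scores

Fix $h$ and a model that is compact in the supremum norm. The empirical moment $\beta$-score, divided by the number of pairs, converges pointwise in probability to $L_\beta$ plus a constant (Okuno and Shimodaira, 2019, Lemma A.3). It is Lipschitz in $F$ with an $O_p(1)$ constant, so the convergence is uniform. Its minimizers therefore approach the set of minimizers of $L_\beta$ as $n\to\infty$. The same argument applies to $L_\omega$.

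For $J$, take a finite partition of $\mathcal X$. Replace $g$ by the average weight between each pair of cells, and replace $E$ by the average over observed pairs. As $n\to\infty$, this criterion converges uniformly to one that differs from $J$ by at most $2E|g-\tilde g|$, where $\tilde g$ is the cellwise mean of $g$. This difference vanishes as the mesh tends to zero. We claim neither a rate in $n$ nor an efficient algorithm for $J$.

## 4 CONCLUSION

For unit-norm features on a uniform latent sphere with known bandwidth, $\beta$-GE has the optimal order of noise tolerance when $K=d+1$. When $K\ge K_0$, it remains optimal among the moment scores defined in Section 2. However, it then falls short of the best Fisher-consistent method by a factor $h^3$ for remote noise and $h^2$ for arbitrary noise.

We have not determined the threshold of $\beta$-GE for $d+1<K<K_0$. The cases $d\le3$, learned norms or shift $\gamma$, and local optimization also remain open.

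---

# Supplementary Material

## A Lemmas and Proofs

### A.1 Elementary Estimates

Put $u:=(1-t)/h^2$, so that $\mu_*=e^{-u}$. The angle $\theta$ is independent of $x$ and has density proportional to $\sin^{d-1}\theta$. Also $u\asymp\theta^2/h^2$. Hence, for fixed $k\ge0$ and $c>0$,
$$E(u^ke^{-cu}\mid x)\lesssim\rho .\tag{2}$$
For every $\xi\ge0$,
$$\bar E\xi\lesssim\rho^{-1}E(\xi;\ h\le\theta\le4h),\qquad\text{and }\mu_*\ge e^{-8}\text{ on }\{\theta\le4h\}.\tag{3}$$

For $a,b\in(0,1]$, define
$$d_\omega(a,b):=\int_a^b(z-a)\,\omega(z)\frac{dz}{z}=a\int_0^{\log(b/a)}(e^z-1)\,\omega(ae^z)\,dz\ge0 .$$
If $g\le1$, then $L_\omega(F)$ equals $E\,d_\omega(g,\mu_F)$ up to a term independent of $F$. Since $\omega$ is bounded above, and bounded below on $[e^{-9},1]$,
$$d_\omega(a,b)\lesssim b\log^2(b/a)\quad\text{if }b\ge a,\tag{4}$$
$$d_\omega(a,b)\gtrsim1\quad\text{if }a\ge e^{-8}\text{ and }b\le a/e.\tag{5}$$

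### A.2 From Nearby Pairs to All Pairs

We use random chains along great circles. Draw a uniform orthonormal pair $(y_0,v_0)$ in $\mathbb R^{d+1}$. For a step $s$ and $j\in\mathbb Z$, put
$$y_j:=y_0\cos js+v_0\sin js,\qquad v_j:=-y_0\sin js+v_0\cos js .$$
Given these vectors, draw the $x_j$ independently from $Q(\,\cdot\mid y(x)=y_j)$.

The sequence $(x_j,y_j,v_j)$ is stationary. For $0<(j-i)s<\pi$, the pair $(x_i,x_j)$ has the law of $(x,x')$ given $\theta=(j-i)s$. We write $f_j:=F(x_j)$ and $\Delta_{ij}:=\Delta(x_i,x_j)$.

**Lemma A.1.** Let $0\le\xi\le2$ and $\zeta\ge0$ be functions on $\mathcal X^2$. Suppose that, for all $s\in[h,2h]$ and $m\ge1$ with $ms<\pi$, almost surely
$$\xi(x_0,x_m)\lesssim\sum_{0\le i<j\le m,\ j-i\le2}\zeta(x_i,x_j).$$
Then $E\xi\lesssim\rho+h^{-1}\bar E\zeta$.

**Proof of Lemma A.1.** Taking expectations gives $E_{ms}\xi\lesssim m(E_s\zeta+E_{2s}\zeta)$. The density of $\theta$ is bounded, so the substitution $\theta=ms$ gives
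$$E(\xi;\ mh\le\theta<2mh)\lesssim m^2\int_h^{2h}(E_s\zeta+E_{2s}\zeta)\,ds\lesssim m^2h\,\bar E\zeta .$$
Sum over the powers of two $m\le\pi/h$. The remaining event $\{\theta<h\}$ has probability $\lesssim\rho$. ∎

**Lemma A.2.** For every $K$ and every feature map,
$$\operatorname{err}(F)\lesssim\rho+h^{-1}\bar E\min(|\Delta|^{1/2},1).$$

**Proof of Lemma A.2.** Put $R_j:=f_{j+1}+f_{j-1}-2(\cos s)f_j$. The same combination of the $y_j$ vanishes, and all the $f_j$ and $y_j$ are unit vectors. Therefore
$$|R_j|^2=h^2\{2\Delta_{j-1,j+1}-4(\cos s)(\Delta_{j-1,j}+\Delta_{j,j+1})\}.$$
The numbers $e_j:=\langle f_0,f_j\rangle-\cos js$ satisfy $e_0=0$, $e_1=h^2\Delta_{01}$, and
$$e_{j+1}-2(\cos s)e_j+e_{j-1}=\langle f_0,R_j\rangle .$$
Solving this recurrence gives
$$e_m\sin s=e_1\sin ms+\sum_{j=1}^{m-1}\langle f_0,R_j\rangle\sin((m-j)s).$$
Since $\sin s\asymp h$, we obtain
$$|e_m|\lesssim\sum_{0\le i<j\le m,\ j-i\le2}\min(|\Delta_{ij}|^{1/2},1)$$
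whenever all the $|\Delta_{ij}|$ in the sum are at most one. Otherwise the same bound holds because $|e_m|\le2$. Apply Lemma A.1. ∎

**Lemma A.3.** Let $K=d+1$, $\beta\ge0$ and $\delta:=D_\beta(F)/\rho$. Then
$$\operatorname{err}(F)\lesssim\rho+\bar E\min(\Delta_-,h^{-1})+\sqrt\delta+\delta .$$

**Proof of Lemma A.3.** Since $Et=0$,
$$\operatorname{err}(F)=|EF|^2+2E(t-\langle F,F'\rangle)_+ .\tag{6}$$

We first bound the second term. Let $\vartheta_j\in[0,\pi]$ be the angle between $f_j$ and $f_{j+1}$. If $\vartheta_j>s$, then
$$h^2(\Delta_{j,j+1})_-=\cos s-\cos\vartheta_j=2\sin\frac{\vartheta_j+s}2\sin\frac{\vartheta_j-s}2\gtrsim h(\vartheta_j-s).$$
The triangle inequality for angles gives
$$(\cos ms-\langle f_0,f_m\rangle)_+\le\sum_{j<m}(\vartheta_j-s)_+\lesssim\sum_{j<m}h(\Delta_{j,j+1})_- .$$
The left side is at most two, so each summand on the right may be truncated at one. By Lemma A.1, the second term of (6) is $\lesssim\rho+\bar E\min(\Delta_-,h^{-1})$.

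For the first term, we quantify the fact that the uniform distribution minimizes Gaussian energy, which Wang and Isola (2020) also use. By Schoenberg (1942), a continuous function $k$ for which $k(\langle\cdot,\cdot\rangle)$ is positive semidefinite on $S^d$ has a uniformly convergent expansion $k=\sum_l\lambda_lP_l$ with $\lambda_l\ge0$. The $P_l$ are the Gegenbauer polynomials, with $P_0=1$ and $P_1(t)=t$. They are orthogonal for the law of $t$, and each defines a positive semidefinite kernel on $S^d$.

Take $k(t)=e^{(1+\beta)(t-1)/h^2}$. Then $\lambda_0=E\mu_*^{1+\beta}$ and $\lambda_1=(d+1)E(t\mu_*^{1+\beta})\gtrsim\rho$. As $F$ takes values in $S^d$, we have $E\mu_F^{1+\beta}\ge\lambda_0+\lambda_1|EF|^2$. Hence
$$\rho|EF|^2\lesssim E\big(\mu_*^{1+\beta}(e^{(1+\beta)\Delta}-1)\big).$$
Considering $\Delta\le0$, $0<\Delta\le1$ and $\Delta>1$ separately shows that $e^{(1+\beta)\Delta}-1\lesssim\phi_\beta(\Delta)^{1/2}+\phi_\beta(\Delta)$. The Cauchy–Schwarz inequality then gives $|EF|^2\lesssim\sqrt\delta+\delta$. ∎

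### A.3 Bent Spheres and a Linear Readout

Let $\Pi$ be the projection of $\mathbb R^{d+1}$ onto its first four coordinates, and put $t_\Pi:=\langle\Pi y,\Pi y'\rangle$.

**Lemma A.4.** Let $K\ge K_0$ and $a,b\in[0,1]$. There is a feature map, polynomial of degree at most three in $y$, whose inner products are
$$G_{a,b}:=t+(1-b)(1-t)^2\Big(\frac12+\frac{a\,t_\Pi}4\Big).$$
For $a=0$, this map satisfies
$$0\le\Delta\le h^2u^2/2,\qquad\mu_F\le e^{-bu}.\tag{7}$$

**Proof of Lemma A.4.** We have $G_{a,b}=bt+(1-b)G_{a,0}$ and
$$G_{a,0}=\frac12+\frac{t(t-a\,t_\Pi)}2+\frac{a\,t_\Pi(1+t^2)}4 .$$
The kernels $t$, $t_\Pi$ and $t-a\,t_\Pi$ are positive semidefinite. Hence so is $G_{a,b}$, and its diagonal equals one.

As a function of $y\in S^d$, the kernel lies in the span of the linear monomials, the quadratic monomials, and the quadratic monomials multiplied by one of the first four coordinates. This span has dimension at most $(d+1)+5(d+1)(d+2)/2\le K_0$. A spectral decomposition gives the map.

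For (7), note that $G_{0,b}-t=(1-b)h^4u^2/2$ and $1-G_{0,b}\ge b(1-t)$. ∎

The case $a=b=0$ is the classical Veronese map, which identifies all antipodal points. The parameter $a$ separates them again wherever $\Pi y\ne0$.

**Lemma A.5.** For a feature map $F$, put $\hat y(x):=(d+1)E(yF^\top)F(x)$. Then
$$E|\hat y-y|\le(d+1)\operatorname{err}(F),\qquad|\hat y-\hat y'|\le(d+1)|F-F'| .$$

**Proof of Lemma A.5.** Since $(d+1)E(yy^\top)=I$,
$$\hat y(x)-y(x)=(d+1)E\big(y'(\langle F,F'\rangle-t)\mid x\big).$$
This gives the first inequality. The second holds because $E(yF^\top)$ has operator norm at most one. ∎

### A.4 Proof of Theorem 3.2

Let $M\ge2$ be a constant to be chosen last, and assume $Mh\le1$. **In this proof, implied constants do not depend on $M$.**

Let $F_1$ have inner products $G:=G_{a,0}$ with $a:=M^{-2}$. Since $G\ge t$, we have $\mu_{F_1}\ge\mu_*$. Define
$$\eta:=(\mu_{F_1}-\mu_*)\,1\{t<0\}.$$
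This noise is remote, and $g\le1$. It suffices to compare values of $\mathcal D(F):=E\,d_\omega(g,\mu_F)$.

**Step 1: amount of noise.** The variable $|\Pi y|^2$ has the $\mathrm{Beta}(2,(d-3)/2)$ distribution, so
$$P(|\Pi y|\le r)\asymp r^4\qquad(0<r\le1).\tag{8}$$
For $t<0$, put $q:=y+y'$. Then
$$1-G=\frac{(1-t)|q|^2}4-\frac{a\,t_\Pi(1-t)^2}4,\qquad -t_\Pi=|\Pi y|^2-\langle\Pi y,\Pi q\rangle\ge\frac{|\Pi y|^2-|q|^2}2 .$$
Using $1\le1-t\le2$ and $a\le1/4$, we obtain
$$\frac{|q|^2+a|\Pi y|^2}8\le1-G\le\frac{|q|^2}2+a|\Pi y||\Pi y'| .\tag{9}$$
Apply the lower bound in (9), then (2) with $y'$ replaced by $-y'$, and then (8). This gives
$$E\eta\lesssim\rho\,E\exp\Big(-\frac{|\Pi y|^2}{8M^2h^2}\Big)\lesssim M^4h^4\rho .\tag{10}$$

**Step 2: cost of bending.** The map $F_1$ fits $g$ exactly on $\{t<0\}$. On $\{t\ge0\}$,
$$0\le\log(\mu_{F_1}/\mu_*)\le\tfrac34h^2u^2\le\tfrac34u,$$
so $\mu_{F_1}\le e^{-u/4}$ there. By (4) and (2),
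$$\mathcal D(F_1)\lesssim h^4E(u^4e^{-u/4})\lesssim h^4\rho .\tag{11}$$

**Step 3: ignoring the noise or displacing nodes.** Let $\operatorname{err}(F)\le c_0$. We will prove
$$\mathcal D(F)\gtrsim M^3h^4\rho .\tag{12}$$
Define
$$T:=\{x:|\Pi y|\le Mh\},\qquad\Omega:=\{(x,x')\in T^2:|y+y'|\le h\}.$$
Every pair with $|\Pi y|\le(M-1)h$ and $|y+y'|\le h$ lies in $\Omega$. Hence $P(\Omega)\gtrsim M^4h^4\rho$ by (8). On $\Omega$ we have $t<0$, and (9) gives $g\ge e^{-3/2}$.

Suppose that $|F-F'|>1/(2d+2)$ on at least half of $\Omega$. For small $h$, we have $\mu_F\le e^{-3}$ on that half. Then (5) gives $\mathcal D(F)\gtrsim M^4h^4\rho$, which implies (12).

Otherwise, Lemma A.5 gives $|\hat y-\hat y'|\le1/2$ on at least half of $\Omega$. Since $|y-y'|\ge3/2$ on $\Omega$, each of these pairs has an endpoint in
$$B:=\{x\in T:|\hat y(x)-y(x)|\ge1/2\}.$$
Every section of $\Omega$ has measure $\lesssim\rho$. Therefore
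$$Q(B)\gtrsim M^4h^4 .\tag{13}$$
Steps 4 and 5 treat this case.

**Step 4: displaced nodes force stretched links.** Put $\tau:=1/(20(d+1))$ and $m:=\lfloor\tau/h\rfloor$. Draw the chain of Section A.2 with an independent step $s$ uniform on $[h,2h]$. Consider the event
$$\mathcal E:=\{x_0\in B,\ \ |\Pi v_0|\ge1/2,\ \ |\hat y(x_m)-y_m|\le1/10\}.$$

The range of $\Pi$ always contains a unit vector orthogonal to $y_0$, and every $v_0$ within distance $1/2$ of that vector has $|\Pi v_0|\ge1/2$. Hence $P(|\Pi v_0|\ge1/2\mid x_0)\ge c_1$, with $c_1>0$ depending only on $d$.

Given $x_0$, the point $y_m$ lies in a uniform direction from $y_0$, at an angle uniform on $[mh,2mh]\subset[\tau/2,2\tau]$. The conditional law of $x_m$ therefore has density at most $C_1=C_1(d)$ with respect to $Q$. Lemma A.5 and Markov's inequality give
$$P(|\hat y(x_m)-y_m|>1/10\mid x_0)\le10C_1(d+1)c_0\le c_1/2,$$
provided $c_0=c_0(d)$ is small enough. Consequently,
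$$P(\mathcal E)\ge c_1Q(B)/2 .\tag{14}$$

On $\mathcal E$,
$$|\hat y(x_0)-\hat y(x_m)|\ge\tfrac12-2\tau-\tfrac1{10}>\tfrac3{10}.$$
If $\Delta_{j,j+1}\ge-1$ for all $0\le j<m$, then $|f_j-f_{j+1}|^2\le s^2+2h^2\le9h^2$ for each such $j$. Lemma A.5 would then give $|\hat y(x_0)-\hat y(x_m)|\le3(d+1)mh\le3/20$, a contradiction. So on $\mathcal E$, some $0\le j<m$ has $\Delta_{j,j+1}<-1$.

**Step 5: each stretched link is counted $O(M)$ times.** Call an index $i$ *transversal* if $|\Pi y_i|\le Mh$ and $|\Pi v_i|\ge1/2$. Suppose that $i$ and $k$ are transversal and $|k-i|<m$. From
$$y_k=y_i\cos((k-i)s)+v_i\sin((k-i)s)$$
we obtain $|\sin((k-i)s)|\le4Mh$. Since $|k-i|s\le2\tau<\pi/2$, it follows that $|k-i|\le2\pi M$. Thus any $m$ consecutive indices include at most $8M$ transversal ones.

On $\mathcal E$, the index $0$ is transversal. By Step 4 and stationarity,
$$\begin{aligned}P(\mathcal E)&\le\sum_{j=0}^{m-1}P(0\text{ is transversal},\ \Delta_{j,j+1}<-1)\\&=\sum_{j=0}^{m-1}P(-j\text{ is transversal},\ \Delta_{01}<-1)\\&\le8M\,P(\Delta_{01}<-1)\le24M\,\bar P(\Delta<-1).\end{aligned}$$
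With (13) and (14), this gives $\bar P(\Delta<-1)\gtrsim M^3h^4$. On $\{\theta\le4h\}$ we have $g=\mu_*$, so (3) and (5) prove (12).

Finally, choose $M$ so large that (11) and (12) imply $\mathcal D(F)\ge\mathcal D(F_1)+h^4\rho$. This choice depends only on $d$ and $\omega$, so (10) gives $\alpha=O(h^4)$. ∎

### A.5 Proof of Theorem 3.3

For $0<\kappa\le1/2$, take
$$\eta:=\kappa\,e^{-(1+t)/h^2}1\{t<0\}.$$
This noise is remote and $g\le1$. The law of $t$ is symmetric, so $\kappa/2\le\alpha\le\kappa$.

Let $\tilde E$ denote expectation under the density $\eta/(\alpha\rho)$ with respect to $Q\otimes Q$. Both marginals of this law equal $Q$, and $|y-y'|\ge\sqrt2$ on its support. If $\operatorname{err}(F)\le c_0\le1/(5(d+1))$, Lemma A.5 gives
$$(d+1)\tilde E|F-F'|\ge\sqrt2-2E|\hat y-y|\ge1 .$$
Hence $\tilde E|F-F'|^2\ge\sigma:=(d+1)^{-2}$.

Suppose that $F_1$ satisfies $\tilde E|F_1-F_1'|^2\le\sigma/2$. By (1) and the identity $2h^2\Delta=|y-y'|^2-|F-F'|^2$,
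$$L_0(F)-L_0(F_1)\ge\frac{\sigma\alpha\rho}{4h^2}-D_0(F_1).\tag{15}$$
It remains to construct such a map with small $D_0(F_1)$.

**Case $K=d+1$.** Fix $e\in S^d$. A sufficiently strong dilation in stereographic coordinates is a diffeomorphism $\Phi$ of $S^d$ with $E|\Phi(y)-e|^2\le\sigma/8$. Put $F_1:=\Phi(y)$. Then $\tilde E|F_1-F_1'|^2\le4E|F_1-e|^2\le\sigma/2$.

The map $\Phi$ is bi-Lipschitz with constants depending only on $d$. Thus $\mu_{F_1}\le e^{-cu}$ and $|\Delta|\lesssim u$. By (2),
$$D_0(F_1)=E(\mu_{F_1}-\mu_*-\mu_*\Delta)\lesssim\rho .$$
Take $\kappa=Ch^2$ with $C$ large in (15).

**Case $K\ge K_0$.** Let $F_1$ have inner products $G_{0,b}$ with $b:=\sigma/16$. Then
$$|F_1-F_1'|^2=2b(1-t)+(1-b)(1-t^2)\le4b+2(1+t).$$
By (2), $\tilde E(1+t)\lesssim h^2$, so $\tilde E|F_1-F_1'|^2\le\sigma/2$ for small $h$. By (4), (7) and (2), $D_0(F_1)\lesssim h^4\rho$. Take $\kappa=Ch^6$ with $C$ large in (15). ∎

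### A.6 Proof of Theorem 3.4

In each case, $F_1$ does not depend on $h$, and its inner products differ from $t$ on a set of positive measure. This gives $\operatorname{err}(F_1)\gtrsim1$. Unused coordinates are set to zero.

**(a)** Let $F_1=y$ when the first coordinate $y^{(1)}$ is non-negative. Otherwise, let $F_1$ be $y$ with its other $d$ coordinates negated. This map is round. It is continuous in $x$ if, for example, $\mathcal X$ consists of two separated closed hemispheres.

Put $t_1:=\langle F_1,F_1'\rangle$. For pairs on the same side of the equator, $t_1=t$. For pairs on opposite sides, $t+t_1=2y^{(1)}y'^{(1)}\le0$. Thus $t_1>t$ implies $t<0$, and $t>t_1$ implies $t_1<0$. The noises $(\mu_{F_1}-\mu_*)_+$ and $(\mu_*-\mu_{F_1})_+$ are therefore remote for $F_*$ and $F_1$, respectively.

They have equal mass because $E\mu_{F_1}=E\mu_*$. A pair at angle $\theta$ is separated by the equator with probability $\theta/\pi$. By (2), the common mass is at most $E(\mu_*\theta/\pi)\lesssim h\rho$.

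**(b)** Let $F_1$ have inner products $G_{0,1/2}$. By (7),
$$0\le\mu_{F_1}-\mu_*\le\Delta\,\mu_{F_1}\le h^2u^2e^{-u/2}.$$
Apply (2).

**(c)** We use the developable cone from the theory of thin sheets (Cerda and Mahadevan, 1998).

Fix a smooth, embedded, closed, unit-speed curve $\Gamma:\mathbb R/2\pi\mathbb Z\to S^2$ that is not a great circle. To obtain one, consider the curves with latitude $\pi/4+\lambda\sin k\varphi$ at longitude $\varphi$, for a large integer $k$. Their length is less than $2\pi$ at $\lambda=0$ and greater than $2\pi$ at $\lambda=\pi/8$, so it equals $2\pi$ in between.

Write $y=(r\cos\varphi,r\sin\varphi,z)$ with $z\in\mathbb R^{d-1}$, and put $F_1:=(r\Gamma(\varphi),z)\in S^{d+1}$. Let $\psi\in[0,\pi]$ be the circular distance between $\varphi$ and $\varphi'$, and put $\chi:=\langle\Gamma(\varphi),\Gamma(\varphi')\rangle$. Then
$$0\le\chi-\cos\psi\lesssim\psi^4,\qquad1-\chi\gtrsim1-\cos\psi .$$
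The first inequality holds because $\Gamma$ has unit speed. The second is Taylor's formula, with $\langle\Gamma,\dot\Gamma\rangle=0$, $\langle\Gamma,\ddot\Gamma\rangle=-1$ and $\langle\Gamma,\dddot\Gamma\rangle=0$. The third holds because $\Gamma$ is a smooth embedding of a circle.

Since
$$|F_1-F_1'|^2=(r-r')^2+2rr'(1-\chi)+|z-z'|^2\gtrsim|y-y'|^2,$$
we have $\mu_{F_1}\le e^{-cu}$. Moreover, both $rr'\psi^2$ and $r^2\psi^2$ are $\lesssim|y-y'|^2=2h^2u$. Therefore
$$0\le\Delta=\frac{rr'(\chi-\cos\psi)}{h^2}\lesssim u\psi^2\lesssim(u+u^2)\min(1,h^2/r^2).$$
Finally, $P(r\le\lambda)\lesssim\lambda^2$ for all $\lambda>0$. Using $\mu_{F_1}-\mu_*\le\Delta\,\mu_{F_1}$ and (2), we conclude that
$$E(\mu_{F_1}-\mu_*)\lesssim\rho\,E\min(1,h^2/r^2)\lesssim h^2\log(1/h)\,\rho .\qquad∎$$
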